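\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\par\bgroup{\it Proof.}}{~~$\bullet$\egroup\par}
\def\Same{\hbox{\sf same}}
\def\E{\mathbb{E}}
\def\X{\mathbb{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Accuracy Attainable from\\ Batch-Trained Bayesian Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single two-class problem, the Bayesian similarity $P(\Same|x,x')$
determines the Bayes decision regions. When it is averaged over a family
of tasks, it no longer does. This paper asks how much accuracy is then
lost. Suppose that knowledge of the full model yields a partition with
accuracy $(1+m)/2$, up to the names of the classes. The paper first shows
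that, for small $m$, deterministic procedures based on the similarity can
guarantee only about $m^2$ in place of $m$, while a randomized voting
procedure always retains $0.56\,m^{3/2}$. It then proves that the best
possible guarantee is $(4/\pi+o(1))\,m^{3/2}$ as $m\to0$. At the other
extreme, when the Bayes error $R$ tends to zero, the best guaranteed
error is $R+R^2/2+o(R^2)$. Finally, the paper shows that the exponent
$3/2$ is exact for every fixed number of classes.
\end{abstract}

\section{Introduction}

The probability $P(\Same|x,x')$ that two samples share a class is used
both as a learned similarity measure \cite{MH,Breuel} and as a summary of
a posterior distribution over clusterings \cite{Binder,FI,WG}. In both
uses it is kept in place of a much larger model, and decisions are then
based on it alone.

Earlier analyses of such decisions fall into two groups. The first
concerns a single classification problem. Breuel \cite{Breuel} showed
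that, for two classes, the similarity determines $P(\omega|x)$ up to an
exchange of labels. Bao et al.\ \cite{Bao} showed that the error of a
classifier, up to that exchange, is a monotone function of its error on
pairs. Breuel also observed that reconstruction fails in batched
hierarchical problems, where the similarity is averaged over tasks, but
did not ask what the failure costs.

The second group concerns random partitions. Binder's estimate
\cite{Binder} minimizes the expected error on pairs, and other estimates
computed from the similarity appear in \cite{FI,WG}. Dalton et al.\
\cite{Dalton} study the partition that minimizes the expected number of
misclustered points, which is our benchmark, and define robust versions
of it for classes of models. In community detection, Deshpande et al.\
\cite[Lemmas 3.5 and 3.6]{DAM} compare accuracy on pairs with accuracy on
labels, by bounds that differ by a square. Hopkins and Steurer \cite{HS}
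round pairwise estimates to partitions with a polynomial loss. For the
question considered here, the best earlier guarantee we know of is the
elementary quadratic one recalled in Section~\ref{sec:def}.

This paper determines the worst-case cost of keeping only the similarity,
with exact constants at both ends of the range of Bayes errors. The
quadratic guarantee turns out to be asymptotically optimal for
deterministic procedures at high noise, but randomization improves its
exponent from $2$ to exactly $3/2$. Consequences and limitations are
collected in the last section.

\section{Batched Bayesian Similarity}\label{sec:def}

Let $\X$ be a finite set of feature vectors with probabilities $\mu_x>0$.
We write $\ip fg=\sum_x\mu_xf(x)g(x)$, and $\|\cdot\|$, $\|\cdot\|_1$ for
the norms of $L^2(\mu)$, $L^1(\mu)$. A kernel acts by
$(Kf)(x)=\ip{K(x,\cdot)}f$. Products and powers of functions are
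pointwise, and a function also denotes the operator of multiplication
by it.

Let the classes be $\pm1$. A task $\theta$ is drawn from a prior, and we
put $v(x)=2P(\omega=1|x,\theta)-1$. A {\em model} is thus a distribution
of a vector $v\in[-1,1]^\X$. Training on pairs from the same task gives
\begin{equation}
K(x,x')=2P(\Same|x,x')-1=\E\,v(x)v(x').
\end{equation}
The same notation covers an observed batch $\X$ from any hierarchical
model. There $\mu$ is uniform and $v\in\{\pm1\}^\X$ is the vector of
labels, distributed according to its posterior given the batch.

As in \cite{Breuel}, the similarity is to supply two decision regions,
and class labels only name them. Under the better of its two namings, a
partition $h\in\{\pm1\}^\X$ has error $(1-|\ip hv|)/2$ in the task $v$.

\begin{Definition}
The {\em advantage} of $h$ is $A(h)=\E|\ip hv|$. The {\em Bayes
advantage} is $A^*=\max_hA(h)$, and the {\em Bayes error} is
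$R=(1-A^*)/2$. A {\em procedure} maps $(\X,\mu,K)$ to a random partition.
We let $F(m)$ be the supremum of the expected advantages that a procedure
can guarantee over all models with $A^*\ge m$, and $F_{\rm det}(m)$ the
same supremum over deterministic procedures.
\end{Definition}

By convexity, $A(h)\le A^*$ for all $h\in[-1,1]^\X$. We will also use
that, for any random variable $\sigma$ with $|\sigma|\le1$, the vector
$w=\E\,\sigma v$ satisfies
\begin{equation}\label{dom}
\ip fw^2\le\E\ip fv^2=\ip f{Kf}\qquad\hbox{for all }f.
\end{equation}

Binder's estimate with two regions is a maximizer $\tau$ of $\ip h{Kh}$.
If $H$ attains $A^*$, then
\begin{equation}\label{binder}
A(\tau)\ge\ip\tau{K\tau}\ge\ip H{KH}\ge(A^*)^2 .
\end{equation}
In terms of errors, this is the expression $2R(1-R)$ familiar from
\cite{CH}.

No deterministic procedure does much better. Take $n$ equally likely
points, let $K$ be $\lambda$ times the identity operator, and consider any
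nonzero $h\in[-1,1]^\X$. Let $f_1$ be a vertex of the polytope
$\{f\in[-1,1]^\X:\ip fh=0\}$, so that at least $n-1$ of its coordinates
are $\pm1$. Extend it to an orthogonal basis with $f_2$ proportional to
$h$ and all $\|f_i\|_\infty=1$. For $i\ge2$, let $v=f_i$ with probability
$\lambda/\|f_i\|^2$. These probabilities have a sum $p\le n^2\lambda$.
Otherwise let $v=\rho f_1$, where $(1-p)\rho^2\|f_1\|^2=\lambda$. For
small $n^2\lambda$ this is a model with kernel $K$, and
\[
A(h)=\lambda\|h\|_\infty\le\lambda,\qquad
A^*\ge(1-p)\rho\|f_1\|_1\ge(1-1/n)\sqrt{\lambda(1-p)} .
\]
With $n=\lfloor m^{-1/2}\rfloor$ and a suitable $\lambda=(1+o(1))m^2$, we
have $A^*\ge m$. This proves:

\begin{Theorem}\label{thm:det}
As $m\to0$, $F_{\rm det}(m)=(1+o(1))\,m^2$.
\end{Theorem}

\section{Randomized Voting}

The example above works because the model can hide its signal in a
direction orthogonal to $h$. To prevent this, we give each point an
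independent Gaussian label and let each point take a similarity-weighted
vote of those labels. The analysis needs two tools.

The first is Krivine's rounding \cite{Krivine,AN}. Let $u_x$ be unit
vectors in a Hilbert space and $\beta_0=\ln(1+\sqrt2)$. The matrix
$\sinh(\beta_0\ip{u_x}{u_{x'}})$ is a covariance matrix. Let $h$ be the
sign of a centered Gaussian vector with that covariance. Then for each
unit vector $z$ there is a random sign $T$ with
$\E\,Th(x)=(2\beta_0/\pi)\ip{u_x}z$ for all $x$. Taking $z$ in the
direction of $\sum_x\mu_xv(x)u_x$ gives
\begin{equation}\label{kriv}
\E A(h)\ge\frac{2\beta_0}\pi\,\E\Big\|\sum_x\mu_xv(x)u_x\Big\|,
\qquad\frac{2\beta_0}\pi>0.56 .
\end{equation}
Shorter vectors can be padded with orthogonal components, so for
arbitrary $u_x$ we have Grothendieck's inequality in the form
\begin{equation}\label{groth}
\E\Big\|\sum_x\mu_xv(x)u_x\Big\|\le2A^*\max_x\|u_x\| .
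\end{equation}

The second tool is an interpolation inequality.

\begin{Lemma}\label{interp}
Let $N$ be positive semidefinite, and suppose $\ip fy^2\le s\ip f{Nf}$
for all $f$. Then $\|y\|\le(s\|Ny'\|)^{1/3}+\|y-y'\|$ for every $y'$.
\end{Lemma}

\begin{Proof}
For $\gamma>0$, obtain $G$ from $N$ by replacing each eigenvalue
$\lambda$ by $\min(\gamma\lambda,1)$. Then
$\|Gy\|\le\gamma\|Ny'\|+\|y-y'\|$. The hypothesis, applied to $(1-G)f$
for unit vectors $f$, gives
\[
\|(1-G)y\|^2\le s\max_{0\le\lambda\le1/\gamma}\lambda(1-\gamma\lambda)^2
=\frac{4s}{27\gamma}.
\]
The infimum over $\gamma$ of $\gamma\|Ny'\|+\sqrt{4s/(27\gamma)}$ is
$(s\|Ny'\|)^{1/3}$.
\end{Proof}

\medskip
We now choose the voting weights. At points with $K(x,x)=0$, $v$ vanishes
almost surely, so we assign them arbitrarily and omit them from all sums.
On the other points, let $q>0$ solve
\begin{equation}\label{scale0}
q(x)^2\sum_{x'}\mu_{x'}K(x,x')^2q(x')=1 .
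\end{equation}
Solving for the leading $q(x)$ defines an iteration that contracts
$\log q$ by a factor $1/2$ in the maximum norm. The solution therefore
exists and is quickly computed. The vectors
$u_x=q(x)K(x,\cdot)\sqrt q\in L^2(\mu)$ have unit length, and the {\em
voting procedure} applies Krivine's rounding to them.

\begin{Theorem}\label{thm:vote}
In every model, the voting procedure has $\E A(h)\ge0.56\,(A^*)^{3/2}$.
\end{Theorem}

\begin{Proof}
The expectation on the right of Equation~\ref{kriv} is
$U=\E\|\sqrt qK(qv)\|$. Put $B=\ip1{1/q}$. By $\|v\|\le1$,
Equation~\ref{scale0} and H\"older's inequality,
\[
U\ge\E\ip v{\sqrt qK(qv)}=\ip1{q^{-3/2}}\ge B^{3/2}.
\]
Let $H$ attain $A^*$ and put $w=\E\,v\sign\ip Hv$, so that
$\|\sqrt qK(qw)\|\le U$. By Equation~\ref{dom}, Lemma~\ref{interp}
applies with $N=\sqrt qK\sqrt q$, $s=1$ and $y=y'=\sqrt q\,w$. Hence
\[
A^*=\ip Hw\le B^{1/2}\|\sqrt q\,w\|\le B^{1/2}U^{1/3}\le U^{2/3},
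\]
and Equation~\ref{kriv} gives the claim.
\end{Proof}

\section{Models with the Same Similarity}\label{sec:hard}

To see how far voting could be improved, we construct many models that
share one similarity function but have no good partition in common. We
need a one-sided central limit estimate.

\begin{Lemma}\label{clt}
Let $Y_j$ be independent and symmetric, with variances at most $\kappa^2$
and total variance $S^2$. For $0<\delta\le1$,
$\E|\sum_jY_j|\le(1+\delta)\sqrt{2/\pi}\,S+2\kappa/\delta$.
\end{Lemma}

\begin{Proof}
We have $\E|\sum_jY_j|=\frac2\pi\int_0^\infty
(1-\prod_j\E\cos sY_j)s^{-2}\,ds$. For $s\le\delta/\kappa$, the number
$r_j=s^2\E Y_j^2/2$ is at most $\delta^2/2$, so
$\E\cos sY_j\ge1-r_j\ge e^{-(1+\delta)^2r_j}$. This range contributes at
most the mean absolute value of a Gaussian with standard deviation
$(1+\delta)S$. The remaining range contributes at most $2\kappa/\delta$.
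\end{Proof}

\medskip
Let $\X=\{1,\ldots,J\}\times\{\pm1\}^n$ be uniform, where $J$ is a power
of two, $J\to\infty$ and $J/n\to0$. Put $k=Jn$. For
$t=(i,\sigma)\in\mathbb Z_n^J\times\{\pm1\}^J$, define the partition
$\tau_t(j,z)=\sigma_jz_{i_j}$. We claim that, for uniformly random $t$,
\begin{equation}\label{flat}
\max_h\E_t|\ip h{\tau_t}|\le(2/\pi+o(1))\,k^{-1/2}.
\end{equation}

Write $\hat h_j(r)=\E_z\,h(j,z)z_r$. Then $\sum_r\hat h_j(r)^2\le1$ and
$J\ip h{\tau_t}=\sum_j\sigma_j\hat h_j(i_j)$. Call a coefficient large if
its absolute value exceeds $\kappa=(J/n)^{1/4}$. Large coefficients
contribute at most $J/(n\kappa)=o(\sqrt{J/n})$ to the expected absolute
value of this sum. Let $S_j^2$ be the sum of the squares of the small
coefficients in block $j$. Lemma~\ref{clt} gives
\[
S_j^2\le\E_z\Big|\sum_{r\ \rm small}\hat h_j(r)z_r\Big|
\le\sqrt{2/\pi}\,S_j+o(1),
\]
so $S_j^2\le2/\pi+o(1)$. (This step is the $2/\pi$ bound of Khot et al.\
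\cite{KKMO}.) The small parts of the terms $\sigma_j\hat h_j(i_j)$ are
independent and symmetric, with variances $S_j^2/n\le1/n$. A second use
of Lemma~\ref{clt} bounds their expected absolute sum by
$(2/\pi+o(1))\sqrt{J/n}$, which proves Equation~\ref{flat}.

The $\tau_t$ lie in the $k$-dimensional space of functions that are
linear in $z$ on each block. Let $P$ be the projection onto it. Given
$t$, add a common $r\in\mathbb Z_n$ to all the $i_j$ and multiply
$\sigma$ by a row of the Sylvester--Hadamard matrix of order $J$. The $k$
resulting partitions form an orthonormal basis of this space, and the
basis contains $\tau_t$.

In model $t$, let $v$ equal each of the other $k-1$ basis vectors with
probability $\lambda$. With the remaining probability $1-p$, where
$p=(k-1)\lambda$, let $v=\rho\tau_t$ with $(1-p)\rho^2=\lambda$. Most
tasks are thus weakly aligned with $\tau_t$, and a few noiseless tasks
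disguise it. Every one of these models has $K=\lambda P$.

Choose $J,n$ with $k=(1+o(1))/m$, and $\lambda=(1+o(1))m^2$ with
$\lambda(1-p)=m^2$. In model $t$, $A(\tau_t)=(1-p)\rho=m$. When $t$ is
uniform, each basis vector is distributed like $\tau_t$. By
Equation~\ref{flat}, the advantage of any $h$, averaged over $t$, is at
most $(m+p)(2/\pi+o(1))k^{-1/2}$. Since $p=(1+o(1))m$, we obtain:

\begin{Theorem}\label{thm:upper}
As $m\to0$, $F(m)\le(4/\pi+o(1))\,m^{3/2}$.
\end{Theorem}

\section{The Exact Constant}

The last two sections identify the exponent. We now show that $4/\pi$ is
the correct constant. We must collect the contributions of weak and
strong tasks simultaneously, and lose only a factor $2/\pi$ in rounding.
A general rounding theorem cannot do the latter, since Grothendieck's
constant exceeds $\pi/2$ (see \cite{KN}). Instead, we vote in many small
rounds and recompute the weights after each one. Rounding by small
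Gaussian steps is an idea taken from \cite{Sticky,EN,Montanari}.

Fix $\eta\in(0,1)$. In this section $C$ denotes constants that depend
only on $\eta$, and $o(\cdot)$ refers to $m\to0$, uniformly in everything
except $\eta$.

\paragraph{Reduction to a mixture.}
Fix $(\X,\mu,K)$. Let $t$ be a random index over finitely many models,
each with kernel $K$ and with a partition $H_t$ of advantage at least
$m$. Draw $v$ from model $t$, and let $V=\max_h\E|\ip hv|$ be the Bayes
advantage of this mixture. There are finitely many partitions, so by the
minimax theorem a lower bound on $V$ for all such mixtures is a lower
bound on $F(m)$. We may assume $V\le2m^{3/2}$. Equation~\ref{groth}
applies to the mixture, with $V$ in place of $A^*$.

\paragraph{Removing heavy rows.}
Apply Equation~\ref{groth} to the normalized nonzero rows of $K$. Taking
the inner product of $\sum_x\mu_xv(x)u_x$ with $v$ gives
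$\sum_x\mu_x\|K(x,\cdot)\|\le4m^{3/2}$. So the set $\X_0$ on which
$\|K(x,\cdot)\|>(4/\eta)^3m^{3/2}$ has measure at most $\eta^3/16$.
Theorem~\ref{thm:vote} for $\mu(\cdot|\X_0)$, together with Jensen's
inequality over $t$, gives
\[
\E|\ip{H_t1_{\X_0}}v|\le(2V)^{2/3}\mu(\X_0)^{1/3}\le\eta m .
\]
Set $v=0$ on $\X_0$, and split points into identical copies until all
$\mu_x\le m$. By convexity, neither change increases the Bayes advantage
of the mixture. The models still have a common kernel, which we again
call $K$, and now
\begin{equation}\label{prep}
\|K(x,\cdot)\|\le Cm^{3/2}\ \hbox{ for all }x,\qquad
\E|\ip{H_t}v|\ge(1-\eta)m .
\end{equation}

\paragraph{A spectral window.}
Let $\lambda_j$ be the eigenvalues of $K$, and put
$G(\lambda)=\lambda\sum_{\lambda_j>\lambda}\lambda_j$. Then
$\int_0^\infty G(\lambda)\,d\lambda/\lambda=\sum_j\lambda_j^2\le Cm^3$.
Hence there are
\[
\lambda_-\in[m^{2.1},m^{2.05}],\quad\lambda_+\in[m^{1.95},m^{1.9}]
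\quad\hbox{with}\quad G(\lambda_\pm)=o(m^3).
\]
Let $P$ be the spectral projection of $K$ for $(\lambda_-,\lambda_+]$,
and put $M=m^{-3/2}KP$. The rows of $M$ have norm at most $C$, and its
nonzero eigenvalues lie in $[m^{0.6},m^{0.4}]$. For functions $D,D'$
bounded by $C$,
\begin{equation}\label{cross}
|\tr(DMD'K(1-P))|\le C\Big(\lambda_-\tr M+
\|M\|\sum_{\lambda_j>\lambda_+}\lambda_j\Big)=o(m^{3/2}).
\end{equation}

\paragraph{The weights.}
Let $W(x,x')=M(x,x')^2$. For a function $a$ with $\eta\le a\le C$, define
$q>0$ by
\begin{equation}\label{scale}
q^2(Wq+\eta)=a^2 .
\end{equation}
There is a unique solution, by the same contraction argument as before.
We have $q\le a/\sqrt\eta\le C$, hence $Wq\le C$, hence $q\ge1/C$.

The map $a\mapsto q$ is $C$-Lipschitz in $L^2(\mu)$. Indeed,
differentiating Equation~\ref{scale} gives $(2+\Pi)\,d\log q=2\,d\log a$,
where $\Pi f=W(qf)/(Wq+\eta)$. The operator $\Pi$ is substochastic, and
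it is self-adjoint for the measure $q(Wq+\eta)\mu$. So $(2+\Pi)^{-1}$ has
norm at most one for that measure, which is within a factor $C$ of $\mu$.
The implicit function theorem and integration along a segment give the
claim.

\paragraph{The rounds.}
Let $n_s$ be the centered normal density of variance $s$. For a Brownian
motion $Z$, It\^o's formula gives
$\sign Z_1=\int_0^12n_{1-s}(Z_s)\,dZ_s$. The integrand is a martingale
with mean $\sqrt{2/\pi}$ and second moment $(2/\pi)(1-s^2)^{-1/2}$, so
its left Riemann sums converge in $L^2$. Put
$\alpha_l=2n_{1-l/L}+\eta$ for $0\le l<L$. For a large enough
$L=L(\eta)$,
\begin{equation}\label{ito}
\Big\|\sum_l\alpha_l(Z_{l/L})(Z_{(l+1)/L}-Z_{l/L})-\sign Z_1\Big\|_{L^2}
\le2\eta .
\end{equation}
Each $\alpha_l$ is $C$-Lipschitz with values in $[\eta,C]$, and
$\E\,\alpha_l(Z_{l/L})=\bar a:=\sqrt{2/\pi}+\eta$.

Start from $g^0=0\in\mathbb R^\X$. In round $l$, put
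$a^l(x)=\alpha_l(g^l(x))$, obtain $q^l$ from Equation~\ref{scale}, and
set
\[
u_x^l=\frac{q^l(x)}{a^l(x)}\Big(M(x,\cdot)\sqrt{q^l}\oplus
\sqrt\eta\,e_x\Big),\qquad
g^{l+1}(x)=g^l(x)+\frac{\ip{u^l_x}{\xi^l}}{\sqrt L}.
\]
Here the $e_x$ are the standard basis of $\ell^2(\X)$, and the $\xi^l$
are independent standard Gaussian vectors in $L^2(\mu)\oplus\ell^2(\X)$,
independent of $(t,v)$. We write $\E_\xi$ for the expectation over them
alone. By Equation~\ref{scale} the $u_x^l$ are unit vectors, so each
sequence $g^l(x)$ is distributed like $Z_{l/L}$. Therefore
$\hat h=\sum_la^l(g^{l+1}-g^l)$ is, at each $x$, within $2\eta$ of
$h=\sign g^L$ in $L^2(\xi)$.

We need the following concentration property. If $f$ is $\ell$-Lipschitz
on $L^2(\mu)$, then
\begin{equation}\label{conc}
\hbox{the standard deviation of $f(g^l)$ is at most }C\ell\,m^{0.4}.
\end{equation}
The argument is a standard one for Markov chains (compare \cite{DGW}).
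Regard $u_x^j$ as a function of the state $g$. The Lipschitz property of
$q$ and the bound on the rows of the symmetric kernel $M$ give
$\sum_x\mu_x\|u_x^j(g)-u_x^j(g')\|^2\le C\|g-g'\|^2$. Running two copies
of the process with the same noise then shows that
$f_j(g)=\E[f(g^l)|g^j=g]$ is $C\ell$-Lipschitz. Given $g^j$, the map
$\xi^j\mapsto g^{j+1}$ has Lipschitz constant at most
$C(\|M\|+\max_x\sqrt{\mu_x})\le Cm^{0.4}$. By the Gaussian Poincar\'e
inequality, each of the at most $L$ increments of the martingale
$f_j(g^j)$ has variance at most $C\ell^2m^{0.8}$. This proves
Equation~\ref{conc}.

\paragraph{Naming the regions.}
For a fixed vector $y$, let $\phi^l(y)=\|\sqrt{q^l}M(q^ly)\|$, and let
$z^l$ be the unit vector in the direction of $\sqrt{q^l}M(q^ly)\oplus0$
(a fixed unit vector if that vanishes). Define
\[
Z^0=0,\quad Z^{l+1}=Z^l+\frac{\ip{z^l}{\xi^l}}{\sqrt L},\quad
b^l_y=\alpha_l(Z^l),\quad T_y=\sum_lb^l_y(Z^{l+1}-Z^l).
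\]
Again $T_y$ is within $2\eta$ of a random sign, and $\E_\xi b^l_y=\bar a$.
Since martingale increments are orthogonal,
\begin{equation}\label{test}
\E_\xi\,T_y\ip{\hat h}y=\frac1L\sum_l\E_\xi\,b_y^l\phi^l(y).
\end{equation}

Put $D^l=\sqrt{a^lq^l/\ip1{a^l}}$ and
\[
\Phi(v)^2=\sum_l\E_\xi\big(\|M(D^lv)\|^2+\|M(q^lv)\|^2\big).
\]
Then $\Phi(v)$ has the form $\|\sum_x\mu_xv(x)U_x\|$, for Hilbert space
vectors $U_x$ of norm at most $C$. Equation~\ref{groth} gives
$\E\Phi(v)\le Cm^{3/2}$. Call $v$ {\em strong} if $\Phi(v)>m^{0.7}$, and
{\em weak} otherwise. Strong tasks have probability at most $Cm^{0.8}$.
Let
\[
\sigma=\sign\ip{H_t}v,\qquad w_t=\E[\sigma v1_{\rm weak}\,|\,t].
\]
Use $T=T_v$ for strong tasks and $T=\sigma T_{w_t}$ for weak ones, and
let $T'$ be the corresponding random sign. Write
\[
T\ip{\hat h}v=T'\ip hv+(T-T')\ip hv+T\ip{\hat h-h}v .
\]
The first term has expectation at most $V$. By Cauchy--Schwarz and
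Equation~\ref{groth} in the space $L^2(\xi)$, the other two have
expectations at most $4\eta V$ and $12\eta V$. With Equation~\ref{test},
we get
\begin{equation}\label{split}
(1+16\eta)V\ge\frac1L\sum_l\Big(\E\,1_{\rm strong}\,b^l_v\phi^l(v)
+\E\,b^l_{w_t}\phi^l(w_t)\Big).
\end{equation}

Now fix $l$ and drop it from the notation. Put $d=a/q=\sqrt{Wq+\eta}$ and
$B=\E_\xi\ip ad$. The quantities $\ip ad$ and $\ip1a$ lie in $[1/C,C]$.
By Equation~\ref{conc}, they are within $Cm^{0.4}$ of $B$ and $\bar a$,
respectively, in $L^2(\xi)$.

\paragraph{Strong tasks.}
Let $\psi(v)=\ip{Dv}{M(qv)}$. Since $\|v\sqrt{a/\ip1a}\|\le1$, we have
$\phi(v)\ge\psi(v)$. Since $|v|\le1$, $\psi(v)$ is a $Cm^{0.4}$-Lipschitz
function of $g$, and Equation~\ref{conc} gives
$\E_\xi b_v\psi(v)\ge\bar a\,\E_\xi\psi(v)-Cm^{0.8}$. Integrated over
strong tasks, this error is at most $Cm^{1.6}$. For weak tasks, the lower
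bound on the nonzero eigenvalues of $M$ gives
$\E_\xi|\psi(v)|\le m^{-0.6}\Phi(v)^2\le m^{0.1}\Phi(v)$, which also
integrates to at most $Cm^{1.6}$. Thus
\[
\E\,1_{\rm strong}\,b_v\phi(v)\ge\bar a\,\E\,\psi(v)-Cm^{1.6}.
\]
For fixed $\xi$, the mean of $\psi(v)$ is $\tr(DMqK)$. By
Equation~\ref{cross}, this is $m^{3/2}(\ip D{Wq}+o(1))$. Jensen's
inequality and $d\ge\sqrt\eta$ give
\[
\ip D{Wq}=\frac{\ip a{d^{3/2}-\eta d^{-1/2}}}{\ip1a^{1/2}}
\ge\frac{\ip ad^{3/2}}{\ip1a}-\eta^{3/4}\ip1a^{1/2}.
\]
As $\bar a^{3/2}<3$, we conclude that
\begin{equation}\label{strong}
\E\,1_{\rm strong}\,b_v\phi(v)\ge
\big(B^{3/2}-3\eta^{3/4}-o(1)\big)\,m^{3/2}.
\end{equation}

\paragraph{Weak tasks.}
Since $\E\ip{H_t}v^2\le\|K\|\le Cm^{3/2}$, Cauchy--Schwarz shows that
strong tasks contribute at most $Cm^{1.15}$ to $\E|\ip{H_t}v|$. So
$\E\|w_t\|_1\ge(1-\eta-o(1))m$ by Equation~\ref{prep}.

Put $y_t=Pw_t$. Each $w_t$ satisfies Equation~\ref{dom}, and
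$\E\|Kw_t\|\le\E\|Kv\|\le Cm^3$ by Equations~\ref{groth} and~\ref{prep}.
Therefore
\[
\|y_t\|\le\sqrt{\lambda_+}\le m^{0.95},\qquad
\E\|w_t-y_t\|\le\sqrt{\lambda_-}+\frac{Cm^3}{\lambda_+}=o(m).
\]
Moreover, $\ip f{y_t}^2\le m^{3/2}\ip f{Mf}$ for all $f$. Apply
Cauchy--Schwarz, and then Lemma~\ref{interp} with $N=\sqrt qM\sqrt q$,
$y=\sqrt q\,y_t$ and $y'=\sqrt q\,w_t$:
\[
\frac{\ip a{|y_t|}}{\ip ad^{1/2}}\le\|\sqrt q\,y_t\|
\le\big(m^{3/2}\phi(w_t)\big)^{1/3}+C\|w_t-y_t\| .
\]
For fixed $t$, the numerator on the left has mean $\bar a\|y_t\|_1$, and
by Equation~\ref{conc} its standard deviation is at most $Cm^{1.35}$. So
the left side is within $Cm^{1.35}$ of $\bar a\|y_t\|_1B^{-1/2}$ in
$L^2(\xi)$. Multiply by $b_{w_t}$, take expectations, and use H\"older's
inequality:
\[
\bar a^2B^{-1/2}(1-\eta-o(1))\,m\le
\bar a^{2/3}\big(m^{3/2}\,\E\,b_{w_t}\phi(w_t)\big)^{1/3}.
\]
That is,
\begin{equation}\label{weak}
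\E\,b_{w_t}\phi(w_t)\ge
\big((1-\eta)^3\bar a^4B^{-3/2}-o(1)\big)\,m^{3/2}.
\end{equation}

The unknown $B$ enters the two estimates with opposite exponents, which
gives the main result.

\begin{Theorem}\label{thm:main}
As $m\to0$, $F(m)=(4/\pi+o(1))\,m^{3/2}$.
\end{Theorem}

\begin{Proof}
For every $B>0$,
$B^{3/2}+(1-\eta)^3\bar a^4B^{-3/2}\ge2\bar a^2(1-\eta)^{3/2}$, and
$\bar a^2\ge2/\pi$. Equations~\ref{split}, \ref{strong} and~\ref{weak}
therefore give
\[
\liminf_{m\to0}\frac{F(m)}{m^{3/2}}\ge
\frac{(4/\pi)(1-\eta)^{3/2}-3\eta^{3/4}}{1+16\eta}.
\]
Let $\eta\to0$. Theorem~\ref{thm:upper} is the reverse inequality.
\end{Proof}

\section{Low-Noise Case}

So far we have mainly considered Bayes errors near $1/2$. Now suppose
that $A^*\ge1-\epsilon$ with $\epsilon$ small. Here the similarity settles
most points, and we randomize only on the others.

Let $H$ attain $A^*$, and put $\sigma=\sign\ip Hv$ and $w=\E\,\sigma v$.
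Then $\ip Hw=A^*\ge A(\sign w)\ge\|w\|_1$, so $Hw=|w|$. Binder's estimate
has $A(\tau)\ge1-2\epsilon$ by Equation~\ref{binder}. For any partition
$h$, $1-|\ip hv|=\min_\pm\|h\pm v\|_1$. By the triangle inequality, we
may choose the sign of $H$ so that $\|H-\tau\|_1\le3\epsilon$. Since
$\|w-KH\|_\infty\le\E|\sigma-\ip Hv|\le\epsilon$, it follows that
$\|w-K\tau\|_\infty\le4\epsilon$.

Let $S=\{x:|K\tau(x)|\le\sqrt\epsilon\}$ and $\alpha=\mu(S)$. Outside $S$
we have $H=\sign K\tau$. On $S$ we have $|w|\le2\sqrt\epsilon$, so
$\alpha(1-2\sqrt\epsilon)\le\epsilon$. From $K$ and $\epsilon$ we can
compute
\[
\tau'=1_{S^c}\sign K\tau,\qquad\tilde w=\frac{K\tau'}{1-\alpha},\qquad
\beta=\frac{\epsilon-\alpha(1-3\sqrt\epsilon)}{1-\alpha}>0 .
\]
These satisfy
\[
\|w-\tilde w\|_\infty\le\E\Big(1-\frac{\sigma\ip{\tau'}v}{1-\alpha}\Big)
=\frac{\ip{1_{S^c}}{1-|w|}}{1-\alpha}\le\beta .
\]
Let $h=\tau'$ outside $S$. On $S$, let $h(x)$ be a random sign whose mean
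$\bar h(x)$ is $\tilde w(x)/\beta$, clipped to $[-1,1]$. Consider a point
of $S$ with $w\ge0$; the other case is symmetric. Either
$\tilde w\ge\beta$ and $|w|-\bar hw=0$, or $|\tilde w|\le\beta$ and
$|w|-\bar hw\le(\beta+\tilde w)(1-\tilde w/\beta)\le\beta$. Since
$A(h)\ge\ip hw$,
\begin{equation}\label{low}
A^*-\E A(h)\le\alpha\beta\le(1+o(1))\,\epsilon^2/4 .
\end{equation}

\begin{Theorem}\label{thm:low}
As $\epsilon\to0$, $F(1-\epsilon)=1-\epsilon-\epsilon^2/4+o(\epsilon^2)$.
Equivalently, over models with Bayes error at most $R$, the least error
that can be guaranteed from the similarity is $R+R^2/2+o(R^2)$.
\end{Theorem}

\begin{Proof}
Equation~\ref{low} gives the lower bound on $F$. For the upper bound,
take two points of masses $1-\alpha$ and $\alpha$, and put
$s=\alpha/(1-\alpha)$. In model $t=\pm1$, let $v=(1,-ts^2)$ with
probability $1-\alpha$ and $v=(s,t)$ with probability $\alpha$. The two
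models have the same diagonal kernel. The partition $(1,t')$ has
advantage
\[
(1-\alpha)^2+\alpha^2+tt'\alpha^2(1-s).
\]
So every procedure loses at least $\alpha^2(1-s)$ in one of the two
models. It remains to choose $\alpha=\epsilon/2+O(\epsilon^2)$ with
$A^*=1-\epsilon$.
\end{Proof}

\section{Multi-Class Case}

The exponent $3/2$ is not special to two classes. With $c$ classes, put
$v_i(x)=P(\omega=i|x,\theta)-1/c$. The accuracy of
$h:\X\to\{1,\ldots,c\}$, under the best naming in each task, exceeds
$1/c$ by
\[
A_c(h)=\E\max_\pi\sum_j\ip{1_{h=j}}{v_{\pi(j)}},
\]
where $\pi$ ranges over permutations. Define $F_c$ from $A_c$ as $F$ was
defined from $A$.

Choosing $i$ uniformly makes $v_i$ a two-class model. Its kernel is
$(P(\Same|x,x')-1/c)/c$, which is known to the procedure. Write $A$ for
its advantage. Since $A_c(h)\le\sum_{i,j}\E|\ip{1_{h=j}}{v_i}|\le c^2A^*$,
the assumption $\max_hA_c(h)\ge m$ gives $A^*\ge m/c^2$. The voting
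procedure then returns $h\in\{\pm1\}^\X$ with
$\E A(h)\ge m^{3/2}/(2c^3)$.

Regard $h$ as a partition with $c-2$ empty regions. In a fixed task, its
$c(c-1)$ namings have scores
$s_{ii'}=\ip{1_{h=1}}{v_i}+\ip{1_{h=-1}}{v_{i'}}$, $i\ne i'$. These sum
to zero, so the largest is at least $c^{-2}$ times their range. The range
is at least $\max_i|\ip h{v_i}|$, because
$s_{ii'}-s_{i'i}=\ip h{v_i-v_{i'}}$ and $\sum_iv_i=0$. Hence
$A_c(h)\ge A(h)/c^2$.

For the converse, embed the models of Section~\ref{sec:hard} by
$v_1=v/c$, $v_2=-v/c$, and $v_i=0$ for $i>2$. They still share one
similarity function, and each has $\max_hA_c(h)\ge m/c$. For every $h$,
$A_c(h)\le c^{-1}\sum_j\E|\ip{1_{h=j}}v|$, whose average over the models
is at most $(4/\pi+o(1))m^{3/2}$. We have shown:

\begin{Theorem}
For every $c\ge2$, $F_c(m)\ge m^{3/2}/(2c^5)$. For fixed $c$,
$F_c(m)=\Theta(m^{3/2})$ as $m\to0$.
\end{Theorem}

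\section{Discussion}

We have measured the cost of replacing a hierarchical model by its
Bayesian similarity. When the Bayes error $R$ is small, the cost is only
about $R^2/2$. When the classes overlap heavily, an advantage $m$ can
shrink to about $(4/\pi)m^{3/2}$, however much computation is spent. The
reason is that the similarity cannot distinguish a weak pattern present
in most tasks from a strong pattern present in a few.

The same two-class asymptotics hold for posterior similarity matrices,
where $v\in\{\pm1\}^\X$ and $\mu$ is uniform. The guarantees apply as
they stand. In the examples, increase $m$ by a negligible amount, take
the masses rational, split the points into $N$ copies in all of equal
mass, and draw the labels independently given the task. The models still
share a kernel. The advantage of a partition differs by at most
$N^{-1/2}$ from the original advantage of its average over copies, and
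our upper bounds cover such averages. So for diffuse posteriors over two
clusters, every deterministic estimate computed from the similarity
matrix has a polynomially worse guarantee than randomized voting.

The results have some limitations. They assume an exactly known
similarity, and they use labels only to name the regions. The voting
procedure is efficient and needs no knowledge of $m$. The procedures that
attain the exact constants are given $m$, and that of
Theorem~\ref{thm:main} comes from the minimax theorem and has not been
shown to be efficient. We have not determined $F(m)$ exactly at
intermediate values of $m$, or the dependence of $F_c$ on $c$.

\end{document}
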